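# A Short Convergence Proof for Subspace Clustering with Log-determinant Rank Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace clustering with a log-determinant rank approximation leads to a non-convex problem, which Peng, Kang, Li and Cheng solve by augmented Lagrangian multipliers. Their main theorem states that, under conditions on the penalties and the step lengths, the iterates have accumulation points and all of these are stationary. Their proof tracks the augmented Lagrangian as the multiplier and the penalty change. We give a shorter proof that tracks only the data-fitting terms of the objective. One inequality, obtained by comparing each update with a trial point, gives both boundedness and the one stationarity condition that does not follow by continuity. The proof is self-contained and uses fewer assumptions. In particular, boundedness requires no assumption on the iterates.

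**Categories and Subject Descriptors**

G.1.6 [**Numerical Analysis**]: Optimization; I.5 [**Pattern Recognition**]: Clustering

**Keywords**

Subspace clustering, rank approximation, augmented Lagrangian multipliers, convergence analysis

## 1. INTRODUCTION

Face images, motion trajectories and many other kinds of data lie near a union of low-dimensional subspaces. A common way to separate these subspaces is to express the data in terms of themselves through a low-rank coefficient matrix [8]. The SCLA method of Peng, Kang, Li and Cheng [9] measures the rank of this matrix by a log-determinant function, and it minimizes the resulting objective by an alternating method of augmented Lagrangian multipliers (ALM).

The main theoretical result for SCLA is [9, Theorem 3.4]. With penalties $\rho_k$ and auxiliary variables $Y_k$, it assumes

$$\sum_k \frac{\rho_{k+1}}{\rho_k^2}<\infty,\qquad \sum_k\frac1{\rho_k}<\infty,\qquad \rho_k(Y_{k+1}-Y_k)\to0, \tag{1}$$

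and concludes that the iterates have an accumulation point and that every accumulation point is stationary. The proof bounds the multipliers, then the augmented Lagrangian, and finally the primal variables. However, the augmented Lagrangian is not needed. At the trial point $Y_k$, the penalty term of the $Y$-subproblem equals the squared norm of the log-determinant's gradient divided by $2\rho_k$. This gradient is bounded, so the data-fitting terms can increase only by a summable amount.

This paper makes two contributions. We turn this observation into a short and complete proof of the theorem. We also obtain weaker hypotheses from the same proof: the first condition in (1) is never used, and boundedness needs only the second.

Section 2 discusses earlier convergence arguments. Section 3 states the model and the algorithm and gives the proof, and Section 4 concludes.

## 2. RELATED WORK

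Convergence analyses of alternating ALM for non-convex problems differ in how they treat the penalty. With a fixed and sufficiently large penalty, the augmented Lagrangian decreases under suitable structural assumptions [4, 10]. SCLA instead lets the penalty tend to infinity. We review the two lines of work closest to our argument.

### 2.1 ALM with Increasing Penalties

Lin et al. [7] analyze ALM for robust PCA by bounding the multipliers and summing the increments of the augmented Lagrangian. The proof in [9] follows this pattern, as do the proofs for a two-variable log-determinant model [5] and an arctangent model [6]. We know of no proof of the SCLA theorem other than the one in [9]. From that proof we keep the gradient bound in (2) and the optimality conditions behind (10), and we derive both below.

Deducing convergence from steps of summable length is also familiar in this setting. It is used, together with a bounded gradient, for plug-and-play ADMM by Chan et al. [1]; see also [2].

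### 2.2 Block Coordinate Descent

For alternating minimization over two blocks, limit points can be shown to be stationary by using the convergence of the objective values, without proving that successive iterates become close; see Grippo and Sciandrone [3]. Our treatment of the variable $B$ is this classical argument with a summable error. None of the results cited in this section is assumed in our proof.

## 3. FORMULATION AND OPTIMIZATION

### 3.1 The Log-Determinant Function

For $X\in\mathbb R^{n\times n}$, let $F(X)=\log\det(I+X^TX)$. The rule $d\log\det M=\operatorname{tr}(M^{-1}dM)$ gives the continuous gradient $\nabla F(X)=2X(I+X^TX)^{-1}$. Thus, if $X=U\operatorname{diag}(\sigma_i)V^T$ with $U,V$ orthogonal, then

$$\nabla F(X)=U\operatorname{diag}\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)V^T,\qquad\text{so}\qquad \|\nabla F(X)\|_F^2\le n. \tag{2}$$

### 3.2 The Subspace Clustering Model

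Let $A\in\mathbb R^{d\times n}$ be the data, let $\alpha,\beta,\gamma>0$, and let $\|\cdot\|_l$ be any norm, such as the $l_1$ or $l_{2,1}$ norm used in [9]. We collect the data-fitting terms in

$$H(S,B,Y)=\alpha\|S\|_l+\beta\|A-B-S\|_F^2+\gamma\|BY\|_F^2 .$$

The SCLA problem [9, Eq. (8)] is

$$\min_{X,S,B}\ G(X,S,B):=F(X)+H(S,B,I-X). \tag{3}$$

The function $G$ is smooth apart from the convex term $\alpha\|S\|_l$. A point is therefore *stationary* when $\nabla_XG=0$, $\nabla_BG=0$ and $0\in\partial_SG$, where $\partial_S$ is the convex subdifferential in $S$.

### 3.3 Optimization Algorithm

We recall Algorithm 1 of [9]. The starting values $S_0,Y_0,\Lambda_0$ are arbitrary. We allow any penalties $\rho_k>0$, which includes the choice $\rho_k=\mu^k\rho_0$ with $\mu>1$ made in [9]. Iteration $k\ge 0$ has the following steps.

#### 3.3.1 Computing X

Take an SVD $I-Y_k-\Lambda_k/\rho_k=U\operatorname{diag}(\delta_i)V^T$ and set $X_{k+1}=U\operatorname{diag}(\sigma_i)V^T$, where $\sigma_i$ minimizes $\log(1+t^2)+\frac{\rho_k}{2}(t-\delta_i)^2$ over $t\ge0$. (The algorithm box in [9] misprints $\Lambda_k/\rho_k$ as $\rho_k\Lambda_k$. We follow Section 3.3.3 and Eq. (34) of that paper.)

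Since $\delta_i\ge0$, replacing $t$ by $|t|$ does not increase the scalar objective. Hence $\sigma_i$ is a minimizer over $\mathbb R$, and $\rho_k(\sigma_i-\delta_i)=-2\sigma_i/(1+\sigma_i^2)$. By (2), this reads

$$\Lambda_k+\rho_k(Y_k-I+X_{k+1})=-\nabla F(X_{k+1}). \tag{4}$$

#### 3.3.2 Computing B and S

These variables minimize $H$ in turn:

$$B_{k+1}=\arg\min_B H(S_k,B,Y_k), \tag{5}$$

$$S_{k+1}=\arg\min_S H(S,B_{k+1},Y_k). \tag{6}$$

#### 3.3.3 Computing Y and Λ

The last two updates are

$$Y_{k+1}=\arg\min_Y\ \gamma\|B_{k+1}Y\|_F^2+\frac1{2\rho_k}\|\Lambda_k+\rho_k(Y-I+X_{k+1})\|_F^2, \tag{7}$$

$$\Lambda_{k+1}=\Lambda_k+\rho_k(Y_{k+1}-I+X_{k+1}). \tag{8}$$

### 3.4 Theoretical Convergence Analysis

For $k\ge1$, write $H_k=H(S_k,B_k,Y_k)$.

**THEOREM 3.1.** *If $\sum 1/\rho_k<\infty$, then $\{X_k,S_k,B_k,Y_k,\Lambda_k\}$ is bounded. Moreover, $H_k$ converges and $X_k+Y_k\to I$.*

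PROOF. By (4) and (2), the second term of (7) is at most $n/(2\rho_k)$ at $Y=Y_k$. Comparing $Y_{k+1}$ with this trial point, and then using (6) and (5), we get

$$H_{k+1}\le H(S_{k+1},B_{k+1},Y_k)+\frac{n}{2\rho_k}\le H(S_k,B,Y_k)+\frac n{2\rho_k}\quad\text{for every }B. \tag{9}$$

With $B=B_k$, this shows that the nonnegative sequence $H_k+\sum_{j\ge k}n/(2\rho_j)$ is nonincreasing. Hence $H_k$ converges. The three terms of $H$ then show, in order, that $S_k$, $B_k$ and $B_kY_k$ are bounded.

Setting the gradient in (7) to zero, and subtracting (4) from (8), we obtain respectively

$$\Lambda_k=-2\gamma B_k^T(B_kY_k),\qquad \rho_{k-1}(Y_k-Y_{k-1})=\nabla F(X_k)+\Lambda_k\qquad(k\ge1). \tag{10}$$

By the first identity, $\Lambda_k$ is bounded. By the second identity and (2), $\|Y_k-Y_{k-1}\|_F=O(1/\rho_{k-1})$. This is summable, so $Y_k$ converges. Finally, (8) gives $X_k+Y_k-I=(\Lambda_k-\Lambda_{k-1})/\rho_{k-1}\to0$, so $X_k$ converges too. □

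**THEOREM 3.2.** *If $\sum1/\rho_k<\infty$ and $\rho_k(Y_{k+1}-Y_k)\to0$, then the iterates have an accumulation point, and every accumulation point $(X^*,S^*,B^*,Y^*,\Lambda^*)$ gives a stationary point $(X^*,S^*,B^*)$ of (3).*

PROOF. The iterates are bounded by Theorem 3.1, so accumulation points exist. Fix any one of them. By the same theorem and continuity, $Y^*=I-X^*$, and the *whole* sequence $H_k$ tends to $H^*:=H(S^*,B^*,Y^*)$. Now let $k\to\infty$ along a subsequence converging to this point.

*The variable B.* Since $H_{k+1}\to H^*$, inequality (9) gives $H^*\le H(S^*,B,Y^*)$ for every $B$. Hence $\nabla_BG=0$.

*The variable S.* No term of $H$ contains both $S$ and $Y$, so (6) gives $H_k\le H(S,B_k,Y_k)$ for every $S$. In the limit, $H^*\le H(S,B^*,Y^*)$. Hence $0\in\partial_SG$.

*The variable X.* By (10),

$$\nabla_XG(X^*,S^*,B^*)=\nabla F(X^*)-2\gamma B^{*T}B^*Y^*=\lim\rho_{k-1}(Y_k-Y_{k-1})=0.\qquad\square$$

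The hypotheses of Theorem 3.2 are two of the three conditions in (1), so it contains [9, Theorem 3.4]. Likewise, Theorem 3.1 contains the boundedness result [9, Theorem 3.3], which also assumes that $\sum\rho_{k+1}/\rho_k^2<\infty$ and that $\rho_k(Y_{k+1}-Y_k)$ is bounded.

### 3.5 Comparison of Proofs and Role of the Assumptions

Inequality (9) replaces Eqs. (37)–(40) of [9], which compute the change of the augmented Lagrangian under the multiplier and penalty updates, sum these changes, and complete a square to recover nonnegative terms. That argument also needs the $X$-step to decrease the augmented Lagrangian, which rests on [9, Theorem 3.2] and von Neumann's trace inequality. Here the $X$-step enters only through (4), and Section 3.4 uses no value of $F$.

Inequality (9) also gives the stationarity condition in $B$, whose verification is omitted in [9]. This condition needs an argument: $B_{k+1}$ is optimal for $(S_k,Y_k)$, and convergence along a subsequence does not by itself control the neighboring iterates.

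For geometric penalties, both series in (1) converge automatically, so Theorem 3.1 shows that every such run is bounded. The remaining assumption on the iterates cannot be removed from Theorem 3.2, as the following example shows. The example plays no part in the proof above.

**PROPOSITION 3.1.** *Let $A=0$, let $S_0$, $Y_0$ and $\Lambda_0$ be zero, and let $\sum1/\rho_k<\infty$. Then $(X_k,S_k,B_k)$ converges to a point that is not stationary for (3).*

PROOF. By induction, (5) and (6) give $B_k=S_k=0$. Then $\Lambda_k=0$ by (10), and $Y_k=I-X_k$ by (8), where we put $X_0=I$. Thus (4) becomes $X_k=X_{k+1}+\nabla F(X_{k+1})/\rho_k$. The formula in (2) gives $\|\nabla F(X)\|_F\le2\|X\|_F$, so $\|X_k\|_F\le e^{2/\rho_k}\|X_{k+1}\|_F$. The limit $X^*$ exists by the proof of Theorem 3.1, and it satisfies

$$\|X^*\|_F\ge\sqrt n\,\exp\Big(-2\sum_k\frac1{\rho_k}\Big)>0.$$

Therefore $\nabla_XG(X^*,0,0)=2X^*(I+X^{*T}X^*)^{-1}\ne0$. □

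## 4. CONCLUSION

We have proved the convergence theorem for SCLA from one inequality for the data-fitting terms and the first-order conditions of the updates. Summability of the reciprocal penalties alone makes the iterates bounded, and the condition $\rho_k(Y_{k+1}-Y_k)\to0$ is used only for stationarity in $X$. A natural next question is which data and penalty rules guarantee this condition in advance.

## References

[1] S. H. Chan, X. Wang, and O. A. Elgendy. Plug-and-play ADMM for image restoration: Fixed point convergence and applications. *IEEE Transactions on Computational Imaging*, 2017. arXiv:1605.01710.

[2] R. G. Gavaskar and K. N. Chaudhury. On the proof of fixed-point convergence for plug-and-play ADMM. *IEEE Signal Processing Letters*, 2019. arXiv:1910.14325.

[3] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Operations Research Letters*, 26:127–136, 2000.

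[4] M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM Journal on Optimization*, 2016. arXiv:1410.1390.

[5] Z. Kang, C. Peng, J. Cheng, and Q. Cheng. LogDet rank minimization with application to subspace clustering. *Computational Intelligence and Neuroscience*, 2015. arXiv:1507.00908.

[6] Z. Kang, C. Peng, and Q. Cheng. Robust subspace clustering via tighter rank approximation. In *Proceedings of CIKM*, 2015. arXiv:1510.08971.

[7] Z. Lin, M. Chen, L. Wu, and Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. Technical Report UILU-ENG-09-2215, UIUC, 2009.

[8] G. Liu, Z. Lin, and Y. Yu. Robust subspace segmentation by low-rank representation. In *Proceedings of ICML*, pages 663–670, 2010.

[9] C. Peng, Z. Kang, H. Li, and Q. Cheng. Subspace clustering using log-determinant rank approximation. In *Proceedings of KDD*, 2015. doi:10.1145/2783258.2783303.

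[10] Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *Journal of Scientific Computing*, 2019. arXiv:1511.06324.
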